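# Detection limits for stochastic dominance of treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firpo, Galvao and Parker test whether the individual effects of one treatment stochastically dominate those of another by comparing dependency bounds. We determine how far this test can be improved, given three independent samples of size $n$ and no restriction on the dependence between potential outcomes. If $S$ is the largest crossing of the bounds and $T$ is the smallest violation of dominance compatible with the marginals, then $S\le T\le(1+S)/2$, and every such pair occurs. Our main result concerns location shifts when the outcomes have bounded densities with power-law tails, of index $\gamma$ under treatment and $\gamma_0$ under control. For every pair of indices we find the order of the smallest shift detectable by a test that is valid on the whole null hypothesis. This order is $n^{-1/2}$ if and only if $\gamma>2$ and $1/\gamma+1/\gamma_0\le1$. One test attains all the rates without knowing the indices, is valid in finite samples for arbitrary distributions, and is consistent against every refutable alternative. Under smoothness and moment conditions we also find the exact local power envelope.

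**Keywords:** dependency bounds, stochastic dominance, partial identification, detection boundary, heavy tails

**JEL codes:** C12, C14, C21

## 1 Introduction

An experiment with two treatments and a control identifies three marginal outcome distributions. It generally does not identify the distribution of either treatment's individual effects. Firpo, Galvao and Parker (2019, henceforth FGP) show that stochastic dominance between the two effect distributions can nevertheless be tested. Dominance requires the lower bound of Makarov (1982) for one distribution function to stay below the upper bound for the other. Both bounds are value functions, and testing this necessary condition is FGP's running example of one-sided uniform inference. Firpo et al. (2020) take a related approach to ranking policies under loss aversion.

Dependency bounds are sharp pointwise but not uniformly (Firpo and Ridder, 2019), so some power is lost, and the loss can be large. With normal outcomes of unit variance, the bounds do not cross even when the supposedly better treatment is worse by 2.5 standard deviations. Comparing sample means would reveal such a gap. Without moment restrictions, however, inequalities between means cannot be tested (Bahadur and Savage, 1956). This paper asks what can be achieved by tests that impose no such restrictions.

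We first compare FGP's criterion with the sharp one, for arbitrary marginals. When the bounds do not cross, the violation of dominance forced by the marginals can be as large as $1/2$ and no larger. The extreme case is FGP's own simulation design.

Our main result is a lower bound for all tests, together with a test that matches it up to constants. It covers location shifts of bounded densities with power-law tails, and it holds at each such pair of treated and control densities. Although the control cancels from the difference of average effects, its tail enters the rate. For example, Student $t_3$ treated outcomes permit detection at rate $n^{-1/2}$ with a $t_3$ control, but only at rate $n^{-2/5}$ with a Cauchy control. Exchanging the $t_3$ and Cauchy distributions changes the rate to $n^{-2/7}$. Finally, under smoothness and moment conditions, we show that the best local power against a shift is that of the two-sample $t$-test, and we attain it with a finite-sample valid test.

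The analysis reduces dominance to a question about sums of four variables with given marginals. Such sums are studied in risk aggregation; see Rüschendorf (1982), Wang and Wang (2016) and Blanchet et al. (2020). Our test uses the piecewise linear dual functions of Embrechts and Puccetti (2006). The comparison of the two criteria uses the rounding argument for covers of partite hypergraphs due to Lovász (1975); see also Aharoni, Holzman and Krivelevich (1996).

The closest precursor of our lower bound is Puccetti et al. (2019). They show that variables with fixed marginals and no mean can be coupled to have different constant sums, and their Example 2.6 does so by repeated doubling. We run a doubling construction between the treated and control distributions, stop it at a finite scale, and compute the statistical cost of stopping. We know of no earlier detection rates for this testing problem.

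Section 2 sets out the model, Section 3 compares the two criteria, and Section 4 gives the detection limits. Section 5 concludes. Proofs are in the appendix.

### Notation

Distributions are identified with their CDFs. Let $[z]_+=\max\{z,0\}$ and $\langle z\rangle_a^b=\max\{a,\min\{z,b\}\}$. The standard normal CDF is $\Phi$, and $z_q=\Phi^{-1}(q)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The level $\alpha\in(0,1/2)$ is fixed.

## 2 The model

The potential outcomes $(X_A,X_B,X_0)$ have marginals $G=(G_A,G_B,G_0)$. We observe three independent iid samples of size $n$, one from each marginal, with empirical distributions $\mathbb G_n$. The effects are $\Delta_A=X_A-X_0$ and $\Delta_B=X_B-X_0$, and the hypothesis is
$$H_0:\quad F_{\Delta_A}(x)\le F_{\Delta_B}(x)\quad\text{for all }x.$$
Let $\mathcal N$ be the set of triples $G$ that are the marginals of some joint distribution satisfying $H_0$. A test $\varphi$ has *level* $\alpha$ if $E_G\varphi\le\alpha$ for all $G\in\mathcal N$. Alternatives with $G\notin\mathcal N$ are called *refutable*.

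FGP use the bounds $L_A\le F_{\Delta_A}$ and $F_{\Delta_B}\le U_B$, where
$$L_A(x)=\sup_u\{G_A(u)-G_0(u-x)\},\qquad U_B(x)=1+\inf_v\{G_B(v)-G_0(v-x)\}.$$
Define
$$S(G)=\sup_x\,[L_A(x)-U_B(x)]_+,\qquad T(G)=\inf\,\sup_x\,\{F_{\Delta_A}(x)-F_{\Delta_B}(x)\},$$
where the infimum is over joint distributions with marginals $G$. The restriction that FGP test is $S(G)=0$.

**Lemma 2.1.** *For every $G$,*
$$T(G)=\min P\{Z_1+Z_2+Z_3+Z_4<0\},$$
*where the minimum is over all couplings in which $Z_1,\dots,Z_4$ have the marginal distributions of $X_A,-X_B,X_0,-X_0$. Moreover, $G\in\mathcal N$ if and only if $T(G)=0$.*

As in FGP's simulations, we measure power against location shifts. Fix $G_B$ and $G_0$, with densities $g$ and $g_0$, let $X\sim G_B$, and put
$$G^\delta=\big(G_B(\cdot+\delta),\,G_B,\,G_0\big),\qquad\delta\ge0.$$
Thus $X_A$ is distributed as $X-\delta$.

**Example 1 (Uniform outcomes).** FGP's design for one-sided tests has $G_B=G_0=\mathrm{Unif}[0,1]$. Their location parameter is $\mu=-\delta$.

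**Example 2 (Student outcomes).** Let $G_B$ and $G_0$ be Student $t$ distributions with $\gamma$ and $\gamma_0$ degrees of freedom.

**Example 3 (Normal outcomes).** Let $G_B=G_0=N(0,1)$.

## 3 The information lost by dependency bounds

The first theorem describes the joint range of the two criteria.

**Theorem 3.1.**

1. *For every $G$, $\;S(G)\le T(G)\le\{1+S(G)\}/2$.*
2. *Every pair $(s,t)$ with $0\le s\le t\le(1+s)/2$ equals $(S(G),T(G))$ for some $G$.*
3. *If $g$ and $g_0$ are bounded by $M$, then $S(G^\delta)=0$ for all $0\le\delta\le1/M$.*

The sharp criterion is no harder to control statistically than four empirical CDFs. Its sample value $T(\mathbb G_n)$ solves a linear program in two $n\times n$ coupling matrices.

**Corollary 3.2.** *Let $\kappa_n=\sqrt{8\log(4/\alpha)/n}$. The test that rejects when $T(\mathbb G_n)>\kappa_n$ has level $\alpha$. Its power at any $G$ is at least*
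$$1-4\exp\{-n[T(G)-\kappa_n]_+^2/8\}.$$

**Example 1 (continued).** The proof of Theorem 3.1 gives $S(G^\delta)=[\delta-1]_+$ and $T(G^\delta)=\delta/2$ for $\delta\le2$. The boundary of FGP's null is $\delta=1$, where every compatible joint distribution violates dominance by at least $1/2$. For samples of size 1000 and level 5%, FGP report a rejection frequency of 0.067 there. The test in Corollary 3.2 has power above 0.999.

## 4 Inference

### 4.1 A lower bound for all tests

We use the following tail condition.

**A1.** The densities $g$ and $g_0$ are bounded. For some $\gamma,\gamma_0>0$, $g(x)\asymp x^{-1-\gamma}$ and $g_0(x)\asymp x^{-1-\gamma_0}$ for all large positive $x$. As $x\to-\infty$, $g(x)=O(|x|^{-1-\gamma})$ and $g_0(x)=O(|x|^{-1-\gamma_0})$.

This covers Student and Pareto distributions and requires no smoothness. Write $\xi=1/\gamma$ and $\xi_0=1/\gamma_0$. Define $\delta_n$ by the following table, whose rows partition $(0,\infty)^2$.

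| Regime | Tail indices | $\delta_n$ |
|---|---|---|
| I | $\xi<1/2,\ \ \xi+\xi_0\le1$ | $n^{-1/2}$ |
| II | $\xi=1/2,\ \ \xi_0\le1/2$ | $(\log n/n)^{1/2}$ |
| III | $\xi<1,\ \ \xi_0\ge\xi,\ \ \xi+\xi_0>1$ | $n^{-(1-\xi)/(1+\xi_0-\xi)}$ |
| IV | $\xi>1/2,\ \ \xi_0<\min\{\xi,1\}$ | $n^{-(1-\xi_0)/(1+2\xi-2\xi_0)}$ |
| V | $\xi\ge1,\ \ \xi_0\ge1$ | $1$ |

**Theorem 4.1.** *Assume A1 and fix $\eta>0$. There is $c>0$ such that, for all large $n$, all $0\le\delta\le c\delta_n$ and every test $\varphi$,*
$$E_{G^\delta}\varphi\le\sup_{G\in\mathcal N}E_G\varphi+\eta .$$
*In regime V, $G^\delta\in\mathcal N$ for all sufficiently small $\delta$.*

When $\xi=\xi_0\in(1/2,1)$, the rate is $n^{-(1-\xi)}$, which is familiar from estimating a heavy-tailed mean (Devroye et al., 2016). A lighter control tail makes it faster, and a heavier one makes it slower.

The absence of moment restrictions on $\mathcal N$ matters. In regime III with $\xi<1/2$, the treated outcomes have finite variance, so the two-sample $t$-test detects shifts much smaller than $\delta_n$. Theorem 4.1 therefore implies that its size over $\mathcal N$ tends to one.

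### 4.2 A test that attains the bound

For $s,t>0$ define
$$W=\langle X_A\rangle_{-s}^{s+2t}+\langle-X_B\rangle_{-s}^{s+2t}+\langle|X_0|-t\rangle_0^{2s},\qquad R=4(s+t).$$
Given $N$ observations from each sample, form $W_1,\dots,W_N$ by matching indices. For $0<\beta<\alpha/2$, the *clipped test* rejects when
$$-\sum_{i=1}^NW_i>z_{1-\alpha+2\beta}\bigg\{\Big(\sum_{i=1}^NW_i^2\Big)^{1/2}+R\beta^{-1/2}\bigg\}+R\beta^{-3/2}.\tag{1}$$

**Lemma 4.2.** *For all $s,t>0$ and $G\in\mathcal N$, $E_GW\ge0$. The clipped test has level $\alpha$ for every $N$.*

The following routine chooses $s$ and $t$ from the data.

**Testing routine**

1. Set aside the first $\lfloor n/2\rfloor$ observations of each sample. Among these, let $s_k$ and $t_k$ be the $k$-th largest values of $\max\{1,|X_{Bi}|\}$ and $\max\{1,|X_{0i}|\}$.
2. Let $\hat k$ be the smallest $k$ with $k\ge\max\{t_k/s_k,\ s_k^2/t_k^2\}$. If there is none, let $\hat k=\lfloor n/2\rfloor$.
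3. Apply the clipped test to the remaining observations, at level $\alpha/2$, with $(s,t,\beta)=(s_{\hat k},t_{\hat k},\alpha/8)$.
4. Reject if step 3 rejects or if the test of Corollary 3.2 rejects at level $\alpha/2$.

**Theorem 4.3.** *The routine has level $\alpha$ for every $n\ge2$ and is consistent against every $G\notin\mathcal N$. Under A1, for each $\eta>0$ there is $C$ such that, for all large $n$, its power at $G^\delta$ is at least $1-\eta$ for all $\delta\ge C\delta_n$.*

Theorems 4.1 and 4.3 show that $\delta_n$ is the exact order of the detection boundary. The constants depend on $g,g_0,\alpha$ and $\eta$.

**Example 2 (continued).** For $(\gamma,\gamma_0)=(3,3)$, $(3,1)$ and $(1,3)$, the rates are $n^{-1/2}$, $n^{-2/5}$ and $n^{-2/7}$. In each case $S(G^\delta)=0$ on a fixed interval of shifts. When both distributions are Cauchy, the conclusion for regime V also follows from Lemma 2.1 and Theorem 4.2 of Puccetti et al. (2019). These give $G^\delta\in\mathcal N$ for $\delta\le4\log3/\pi$.

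### 4.3 Local power

Under the following conditions, the constant in the root-$n$ rate can also be found. Assumption A1 is not needed here.

**A2.** The density $g$ is positive and continuously differentiable, with finite variance $\sigma^2$ and $\int(g')^2/g<\infty$. The control has a density.

**A3.** $E|X|^p<\infty$ and $E|X_0|^q<\infty$ for some $2\le p<\infty$ and $q=p/(p-1)$.

**Theorem 4.4.** *Assume A2, and let $\delta=\mu/\sqrt n$ with $\mu>0$. Every sequence of level-$\alpha$ tests satisfies*
$$\limsup_{n\to\infty}E_{G^\delta}\varphi_n\le\Phi\Big(\frac{\mu}{\sqrt2\,\sigma}-z_{1-\alpha}\Big).$$
*If A3 also holds, the clipped test with $N=n$ attains this limit for every $\mu>0$, for a suitable deterministic sequence $(s,t,\beta)$ depending on $g$ and $g_0$.*

The choice of that sequence affects power only, since Lemma 4.2 gives validity for every choice. Romano and Wolf (2000) obtained a similar combination of finite-sample validity and efficiency for the mean of a bounded variable.

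**Example 3 (continued).** FGP's criterion is zero for all $\delta\le\sqrt{2\pi}$. The best attainable limiting power at $\delta=\mu/\sqrt n$ is $\Phi(\mu/\sqrt2-z_{1-\alpha})$.

## 5 Conclusion

Comparing dependency bounds can miss a violation of dominance as large as one half. For bounded densities with power-law tails, it misses a fixed interval of shifts, whereas the optimal detection boundary tends to zero as soon as either the treated or the control outcome has a finite mean. The rates in Section 4.1 are the limit of this improvement for location shifts. We have not determined the sharp constants outside the setting of Theorem 4.4, and the finite-sample corrections in (1) are conservative.

## Appendix: Proofs

We repeatedly glue couplings along a common marginal. We also use the standard identity
$$\min_{Y\sim F,\ Y'\sim F'}P\{Y<Y'\}=\sup_x\{F(x)-F'(x)\}.\tag{2}$$
The inequality $\ge$ follows by considering $\{Y\le x<Y'\}$. For equality, call the right side $\epsilon$ and take $Y'=F'^{-1}(U)$ and $Y=F^{-1}((U+\epsilon)\bmod1)$, with $U$ uniform.

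### Proof of Lemma 2.1

Given a joint distribution of the three outcomes, couple the distributions of $\Delta_A$ and $\Delta_B$ as in (2). Gluing gives $(X_A,X_0,X_B,X_0')$ with $X_0'\sim G_0$ and
$$P\{X_A-X_0<X_B-X_0'\}=\sup(F_{\Delta_A}-F_{\Delta_B}).$$
Conversely, given any such quadruple, glue the distributions of $(X_A,X_0)$ and $(X_B,X_0')$ along the control. By (2), the resulting violation of dominance is at most $P\{X_A-X_0<X_B-X_0'\}$. The two infima are therefore equal.

The couplings form a weakly compact set and $\{\sum z_i<0\}$ is open, so both infima are attained. This gives the last assertion. ∎

### Proof of Theorem 3.1

*Part 1.* The dependency bounds give $S\le T$. For the other inequality, note that for all $u,v,x$,
$$1-S\le P\{Z_1>u\}+P\{Z_2\ge-v\}+P\{Z_3>v-x\}+P\{Z_4\ge x-u\}.$$
The four thresholds range over all vectors with sum zero. A vector with negative sum can be brought to sum zero by strictly increasing its second and fourth entries. Hence
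$$1-S\le\sum_iP\{Z_i>y_i\}\quad\text{whenever}\quad\sum_iy_i<0.\tag{3}$$

We apply the duality theorem of Kellerer (1984) to the indicator of a closed set. With Lemma 2.1, it states that $1-T=\inf\sum_iEf_i(Z_i)$, over integrable Borel functions satisfying
$$\sum_if_i(y_i)\ge1\Big\{\sum_iy_i\ge0\Big\}\quad\text{for all }y\in\mathbb R^4.$$
Such functions have $\sum_i\inf f_i\ge0$. After adding constants that sum to zero, we may assume each $f_i\ge0$.

For $\theta\in(0,1/2)$, put $\theta_1=\theta_3=\theta$, $\theta_2=\theta_4=1/2-\theta$ and $E_i=\{f_i<\theta_i\}$. We claim that
$$1-S\le\sum_iP\{f_i(Z_i)\ge\theta_i\}.$$
This is trivial if some $E_i$ is empty. Otherwise, any points $y_i\in E_i$ have $\sum f_i(y_i)<1$ and hence $\sum y_i<0$. The claim then follows from (3), because $\inf_{y\in E_i}P\{Z_i>y\}\le P\{Z_i\notin E_i\}$.

Averaging over $\theta\in(0,1/2)$ gives $1-S\le2\sum Ef_i(Z_i)$. Thus $1-S\le2(1-T)$.

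*Part 2.* Let $G_B=\mathrm{Unif}[0,1]$, $G_A=G_B(\cdot+\delta)$ and $G_0=\mathrm{Unif}[0,w]$, where $0\le w\le1$ and $0\le\delta\le1+w$. For $w=0$ the control is a point mass. Since $w\le1$, we have $L_A(x)=G_B(x+\delta)$ and $U_B(x)=G_B(x+w)$. Hence $S=[\delta-w]_+$.

The event $\sum Z_i\ge0$ has the form
$$U_1+U_2+wU_3+wU_4\le1+w-\delta,$$
with each $U_i$ uniform on $[0,1]$. If it has probability $p>0$, each $U_i$ has conditional mean at least $p/2$ on it. So $p\le1-\delta/(1+w)$. This value of $p$ is attained by $U_1=U_3=U$ and $U_2=U_4=(p-U)\bmod1$. Therefore $T=\delta/(1+w)$.

For $t<1$, take $w=(t-s)/(1-t)$ and $\delta=s+w$. For $s=t=1$, take $w=0$ and $\delta=1$.

*Part 3.* We have
$$1+L_A(x)-U_B(x)=\sup_{u,v}\big\{[G_B(u+\delta)-G_B(v)]+[G_0(v-x)-G_0(u-x)]\big\}.$$
If $v\notin[u,u+\delta]$, one bracket is nonpositive and the other is at most one. Otherwise their sum is at most $M\delta\le1$. ∎

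### Proof of Corollary 3.2

Let $F_i$ and $F_i'$ be the CDFs of $Z_i$ under triples $G$ and $G'$. Start from an optimal coupling for $G$. By (2), attach $Z_i'\sim F_i'$ with $P\{Z_i'<Z_i\}=\sup(F_i'-F_i)$. Then
$$T(G')\le T(G)+\sum_i\sup(F_i'-F_i).$$
A one-sided uniform deviation of an empirical CDF exceeds $\epsilon$ with probability at most $e^{-2n\epsilon^2}$, provided this bound is at most $1/2$ (Massart, 1990). So each of $\pm\{T(\mathbb G_n)-T(G)\}$ exceeds $y>0$ with probability at most $4e^{-ny^2/8}$. Both claims follow. ∎

### Constructing distributions in the null

**Lemma A.1.** *Suppose $X_A\sim G_A$ and the CDF of $X_A+D$ is at most $G_B$. Suppose also that $X_0$ and $X_0+D_0$ both have distribution $G_0$. Then $T(G)\le\sup(F_{D_0}-F_D)$.*

*Proof.* Couple $D_0$ and $D$ as in (2). Attach $X_A$, $X_0$ and a variable $X_B\sim G_B$ with $X_B\le X_A+D$. The entries of $(X_A,-X_B,X_0+D_0,-X_0)$ sum to at least $D_0-D$. Now apply Lemma 2.1. ∎

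We specify $D$ and $D_0$ by countably many *moves*. A move takes a part $\rho\ge0$ of the density and displaces it by a *step* $h$, so that it becomes $\rho(\cdot-h)$. Its *mass* is $\int\rho$. For $h>0$, the move lowers the CDF at $y$ by $\int_{y-h}^y\rho$.

A family of moves is feasible if the parts it takes sum to at most the density. The remainder has step zero. If the treated and control families assign the same mass to each nonzero step, then $D$ and $D_0$ have the same distribution.

### Proof of Theorem 4.1

We construct a triple in $\mathcal N$ that is close to $G^\delta$. The case $\delta=0$ is trivial, and we may assume $\delta>0$ is small. Constants do not depend on $\delta$.

Translating both treated outcomes by one constant, and the control by another, preserves $\mathcal N$. We may therefore assume that $G_A$ has density $g$, that $G_B=G_A(\cdot-\delta)$, and that
$$g(x)\le C(1+|x|)^{-1-\gamma}\ \text{ on }\mathbb R,\qquad g(x)\ge c(1+|x|)^{-1-\gamma}\ \text{ on }[-1,\infty).$$
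The same bounds hold for $g_0$ with index $\gamma_0$.

**Step 1: undoing the shift with unit steps.** Let
$$\Psi(y)=G_A(y)-G_B(y)=\int_{y-\delta}^yg\le C\delta(1+|y|)^{-1-\gamma}.$$
We find $\rho\le g$, with mass $\theta\asymp\delta$ and with $\rho\le g/4$ on $[0,\infty)$, such that
$$\int_{y-1}^y\rho\ge\Psi(y)\quad\text{for all }y.\tag{4}$$

For $k\ge1$, let $I_k=[-k/2,-(k-1)/2)$ and $\psi_k=\sup\{\Psi(y):|y+k/2|\le1\}$. Then $\sum\psi_k\le C\delta$. Let $\rho_1$ equal $g$ on the leftmost part of each $I_k$ that has mass $\min\{\psi_k,\int_{I_k}g\}$, and let it vanish elsewhere. Put $\rho=\max\{\rho_1,C_1\delta g\}$.

For $y\ge0$, the bounds on $g$ give (4) if $C_1$ is large enough. For $y\in I_k$, the interval $J=[-(k+1)/2,y]$ satisfies $[y-\delta,y]\subset J\subset[y-1,y]$. Either $\rho_1=g$ almost everywhere on $J$, or $\int_J\rho_1\ge\min\{\psi_k,\psi_{k+1}\}\ge\Psi(y)$. In both cases (4) holds. The other properties of $\rho$ hold for small $\delta$.

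By (4), moving $\rho$ by $+1$ makes the treated CDF at most $G_B$. It remains to match this move in the control.

**Step 2: passing to larger scales.** For $a,a'>0$, the *rotation* $\mathcal R(a,a')$ takes the constant density $\theta/(aa')$ on $[0,a+a')$. It moves $[0,a')$ by $+a$ and $[a',a+a')$ by $-a'$. It leaves the distribution unchanged, and it assigns mass $\theta/a$ to step $+a$ and mass $\theta/a'$ to step $-a'$.

Let $m\in\{1,2,4,\dots\}$. For each $h\in\{1,2,4,\dots\}$ with $h<m$, apply $\mathcal R(h,h)$ to the control and $\mathcal R(2h,h)$ to the treated distribution. Together with Step 1, both families then assign mass $\theta/h$ to each of the steps $\pm h$, for every such $h$. The only unmatched step is the treated step $+m$, which has mass $\theta/m$.

In either family these rotations, even with $h=m$ included, take density at most
$$\theta\sum_{h\in\{1,2,4,\dots,m\}}h^{-2}\,1\{0\le x<3h\}\le22\,\theta(1+x)^{-2}\,1\{0\le x<3m\}.\tag{5}$$
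The inequality holds because every contributing $h$ is at least $(1+x)/4$.

Let $\gamma^*=\max\{\gamma,\gamma_0\}$. In regime V we have $\gamma^*\le1$, so for small $\theta$ the bound (5) is below $\min\{g,g_0\}/4$ even with $m=\infty$. Using all dyadic $h$ then matches every step, and Lemma A.1 gives $G^\delta\in\mathcal N$. This settles regime V.

In the other regimes $\gamma^*>1$. For a sufficiently small constant $c_1$, the bound (5) is below $\min\{g,g_0\}/4$ whenever
$$\theta\le c_1m^{1-\gamma^*}.\tag{6}$$
There are two ways to deal with the unmatched step.

**Step 3: finishing in the tail of the control.** For $K\ge m$, add $\mathcal R(m,K)$ to the control. After decreasing $c_1$ if necessary, it takes density at most $g_0/4$ whenever
$$\theta\le c_1mK^{-\gamma_0}.\tag{7}$$
The step $+m$ is now matched. The control has an additional mass $\theta/K$ at step $-K$, so Lemma A.1 gives $T(G^\delta)\le\theta/K$.

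In an optimal coupling from Lemma 2.1, replace $Z_1$ by $\max\{Z_1,-Z_2-Z_3-Z_4\}$. This produces a triple in $\mathcal N$ and changes only $G_A$, by at most $\theta/K$ in total variation. The distribution of the data changes by at most $n\theta/K$.

In regime III, $\gamma^*=\gamma$. Take the largest dyadic $m$ satisfying (6), and let $K=m^{\gamma/\gamma_0}\ge m$. Then (7) holds, $m\asymp\theta^{-1/(\gamma-1)}$, and
$$n\theta/K\le Cn\,\delta^{(1+\xi_0-\xi)/(1-\xi)}.$$
This is at most $\eta$ when $\delta\le c\delta_n$ and $c$ is small.

**Step 4: finishing by perturbing the treated density.** In place of Step 3, add $\mathcal R(m,m)$ to the control. Let $\tau$ be a probability density on $[0,\infty)$ with $(\theta/m)\tau\le g/4$, and set
$$\tilde g=g+\frac\theta m\{\tau(\cdot-m)-\tau\}.$$
Starting from $\tilde g$, make the treated moves of Steps 1 and 2, and also move $(\theta/m)\tau(\cdot-m)$ by $-m$. This family is feasible, because the earlier moves take at most $g-(\theta/m)\tau$. It produces the same final distribution as Step 1, and all steps are matched. Hence $(\tilde G_A,G_B,G_0)\in\mathcal N$, where $\tilde G_A$ has density $\tilde g$.

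Put $\chi^2=\int(\tilde g-g)^2/g$. The two distributions of the data are within $\frac12\{(1+\chi^2)^n-1\}^{1/2}$ in total variation, so it suffices to make $n\chi^2$ small.

First let $\tau$ be the symmetric triangular density on $[0,2K]$, with $K\ge m$. It has height $1/K$ and Lipschitz constant $K^{-2}$. For small enough $c_1$, it is admissible whenever $\theta\le c_1mK^{-\gamma}$, and then
$$\chi^2\le C\theta^2K^{-4}\int_0^{3K}(1+x)^{1+\gamma}\,dx\le C\theta^2K^{\gamma-2}.$$

In regime I, take $m=K=1$. This gives $\chi^2\le C\delta^2$.

In regime IV, $\gamma^*=\gamma_0$. Take the largest dyadic $m$ satisfying (6), and let $K=m^{\gamma_0/\gamma}\ge m$. Then $\tau$ is admissible, and
$$\chi^2\le C\delta^{\,2+(2\xi-1)/(1-\xi_0)}=C\delta^{(1+2\xi-2\xi_0)/(1-\xi_0)}.$$

In regime II, $\gamma=2$. Take $m=1$ and $K=\theta^{-1/3}$, and use instead
$$\tau(x)=\ell^{-1}\min\{x,[1/x-1/K]_+\},\qquad x>0,$$
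whose normalizing constant satisfies $\ell\asymp\log K$. Since $\theta K^2\to0$ as $\theta\to0$, we have $\theta\tau\le g/4$ for small $\theta$. The difference $\tau(x-1)-\tau(x)$ vanishes outside $[0,K+1]$, and on that interval its absolute value is at most $C\ell^{-1}(1+x)^{-2}$. Therefore
$$\chi^2\le C\theta^2\ell^{-2}\log K\le C\delta^2/\log(1/\delta).$$

In each of these three regimes, choosing $c$ small makes $n\chi^2$ as small as required, for all $\delta\le c\delta_n$ and all large $n$. ∎

### Proof of Lemma 4.2

Let $(a_1,\dots,a_4)=(s,s,t,t)$ and $a=2s+2t$. If $\sum y_i\ge0$, then $\sum\langle y_i+a_i\rangle_0^a\ge a$. Indeed, either some term equals $a$, or every term is at least $y_i+a_i$. Subtracting $\sum a_i=a$ gives
$$\sum_i\langle y_i\rangle_{-a_i}^{a-a_i}\ge0.$$
Apply this to the coupling in Lemma 2.1 and take expectations. The identity
$$\langle x\rangle_{-t}^{t+2s}+\langle-x\rangle_{-t}^{t+2s}=\langle|x|-t\rangle_0^{2s}\tag{8}$$
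then yields $EW\ge0$.

Write $\Sigma=\sum W_i$, $Q=\sum W_i^2$, $v^2=NEW^2$ and $\omega^2=N\operatorname{Var}W\le v^2$. Note that $|W|\le R$.

Suppose first that $\omega<R/\beta$. Rejection implies $E\Sigma-\Sigma>R\beta^{-3/2}$, which has probability at most $\beta$ by Chebyshev's inequality.

Now suppose that $\omega\ge R/\beta$. The event $v>\sqrt Q+R\beta^{-1/2}$ implies $v^2-Q>vR\beta^{-1/2}$. It has probability at most $\beta$, since $\operatorname{Var}Q\le R^2v^2$. Outside this event, rejection implies $E\Sigma-\Sigma>z_{1-\alpha+2\beta}\,\omega$.

The Berry–Esseen inequality for iid summands holds with constant $1/2$ (Shevtsova, 2011). Because $E|W-EW|^3\le2R\operatorname{Var}W$, the error of the normal approximation is at most $R/\omega\le\beta$. The rejection probability is thus at most $\beta+(\alpha-2\beta)+\beta=\alpha$. ∎

### Proof of Theorem 4.3

Conditionally on the observations set aside, Lemma 4.2 applies to step 3 of the routine. With Corollary 3.2 and Lemma 2.1, this gives the level and consistency. We turn to power, beginning with regimes I–IV and $\delta\le1$.

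**Step 1: fixed clipping points.** Define
$$b(s,t)=E\langle|X|-s\rangle_0^{2t}+E\langle|X_0|-t\rangle_0^{2s},\qquad V(s)=1+E\min\{X^2,s^2\}.$$
By (8), $EW=b(s,t)$ when $\delta=0$. Clipping is nondecreasing and 1-Lipschitz, so under $G^\delta$,
$$-\delta\le EW\le-\delta P\{|X|\le s-1\}+b(s,t).\tag{9}$$
Also $|\langle y\rangle_{-s}^{s+2t}|\le\min\{|y|,s\}+\langle|y|-s\rangle_0^{2t}$. It follows that
$$EW^2\le C\{V(s)+(s+t)b(s,t)\}.$$
Put
$$\Omega=b(s,t)+\sqrt{V(s)/n}+(s+t)/n.$$
In the notation of the previous proof, $N\asymp n$ gives $v/N\le C\Omega$ and $R/N\le C\Omega$. With probability at least $1-\eta/2$, both $|\Sigma-E\Sigma|$ and $\sqrt Q$ are at most $2v/\sqrt\eta$. By (9), the clipped test therefore rejects with probability at least $1-\eta/2$ whenever
$$P\{|X|\le s-1\}\ge1/2\quad\text{and}\quad C\Omega\le\delta\le1.\tag{10}$$

**Step 2: the selected clipping points.** The order statistics of $M$ uniform variables are distributed as $\Gamma_k/\Gamma_{M+1}$, where the $\Gamma_k$ are partial sums of iid standard exponentials. Almost surely, $0<\inf_k\Gamma_k/k\le\sup_k\Gamma_k/k<\infty$. By A1 and the quantile transform, there is consequently an event of probability at least $1-\eta/2$ on which
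$$s_k\asymp(n/k)^\xi,\qquad t_k\asymp(n/k)^{\xi_0}\qquad\text{for all }k\le\lfloor n/2\rfloor,$$
with nonrandom constants independent of $n$. We work on this event.

Let $d=\max\{\xi_0-\xi,\,2(\xi-\xi_0)\}$. Then $\max\{t_k/s_k,s_k^2/t_k^2\}\asymp(n/k)^d$. So for large $n$ the inequality defining $\hat k$ has a solution, and
$$u:=\hat k/n\asymp n^{-1/(1+d)}.$$
Write $s=s_{\hat k}$, $t=t_{\hat k}$ and $\xi_*=\min\{\xi,\xi_0\}<1$. Since $s\asymp u^{-\xi}\to\infty$, the first condition in (10) holds for large $n$.

If $\xi\le\xi_0$, then
$$b(s,t)\le E[|X|-s]_++2sP\{|X_0|>t\}\le Cu^{1-\xi}.$$
The other case is symmetric, so $b(s,t)\le Cu^{1-\xi_*}$ in general.

The definition of $\hat k$ gives $\max\{s,t\}\le\hat k\min\{s,t\}$ and $s\le\hat k^{1/2}\min\{s,t\}$. The first inequality yields
$$(s+t)/n\le2u\min\{s,t\}\le Cu^{1-\xi_*}.$$
If $\xi>1/2$, then $V(s)\le Cs^2u$, and the second inequality yields $\sqrt{V(s)/n}\le Cu^{1-\xi_*}$. If $\xi=1/2$, then $V(s)\le C\log n$. If $\xi<1/2$, then $V(s)\le C$.

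Finally, $u^{1-\xi_*}\asymp n^{-(1-\xi_*)/(1+d)}$. This is $O(n^{-1/2})$ in regimes I and II, and it is of order $\delta_n$ in regimes III and IV, where the exponent is below $1/2$. In all four regimes, $\Omega\le C\delta_n$. By (10), the power is at least $1-\eta$ for $C\delta_n\le\delta\le1$.

**Step 3: large shifts.** By Lemma 2.1, $T(G^\delta)$ is nondecreasing in $\delta$. In regimes I–IV, $b(u^{-\xi},u^{-\xi_0})\to0$ as $u\to0$. So (9) and Lemma 4.2 give $T(G^1)>0$, and Corollary 3.2 covers all $\delta\ge1$.

In regime V, note that $L_A(-\delta/2)\to1$ and $U_B(-\delta/2)\to0$ as $\delta\to\infty$. Thus $T(G^\delta)\ge S(G^\delta)\ge1/2$ for $\delta\ge C$, and Corollary 3.2 applies again. ∎

### Proof of Theorem 4.4

**The bound.** Let $h_A,h_B$ be continuous and compactly supported, with
$$\int h_Ag=\int h_Bg=0,\qquad\int x(h_A-h_B)g>0.\tag{11}$$
We claim that the triple with densities $((1+\epsilon h_A)g,(1+\epsilon h_B)g,g_0)$ lies in $\mathcal N$ for all small $\epsilon>0$.

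The function $\Psi(y)=\int_{-\infty}^y(h_A-h_B)g$ is continuous and compactly supported, and $\int\Psi<0$. For $a>0$, put
$$j(x)=a^{-1}\max_{[x,x+a]}\Psi,\qquad\rho_0=\min\{g_0,g_0(\cdot+a)\}.$$
Fix $a$ so small that $\int j<0$ and $\int\rho_0>0$. The latter is possible because translation is continuous in $L_1$.

In the distribution of $X_A$, move $\epsilon[j]_+$ by $+a$ and $\epsilon[-j(\cdot-a)]_+$ by $-a$. These moves lower the CDF at $y$ by $\epsilon\int_{y-a}^yj\ge\epsilon\Psi(y)$, so the result is at most the CDF of $X_B$.

In the control, move $\lambda\rho_0$ by $+a$ and $\lambda\rho_0(\cdot-a)$ by $-a$, where $\lambda\int\rho_0=\epsilon\int[j]_+$. This preserves $G_0$. Both families are feasible for small $\epsilon$. They have equal mass at $+a$, and the control has less mass at $-a$. Hence $F_{D_0}\le F_D$, and Lemma A.1 proves the claim.

Take $\epsilon=n^{-1/2}$. This null sequence and the alternative are local paths through $G^0$. Both are differentiable in quadratic mean, with scores $(h_A,h_B)$ and $(\mu g'/g,0)$ in the two treated samples (van der Vaart, 1998, Example 7.8). Let $r$ be the distance between these scores in $L_2(G_B)^2$. By local asymptotic normality and Le Cam's third lemma, the log-likelihood ratio converges in distribution to $N(-r^2/2,r^2)$ under the null sequence. The Neyman–Pearson lemma then bounds the limiting power by $\Phi(r-z_{1-\alpha})$.

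Among mean-zero pairs in $L_2(G_B)^2$, those satisfying (11) are dense in the half-space $\int x(h_A-h_B)g\ge0$. The linear functional defining this half-space has norm $\sqrt2\sigma$. At the score of the alternative it equals $\mu\int xg'=-\mu$. The infimum of $r$ is therefore $\mu/(\sqrt2\sigma)$.

**Attainment.** For fixed $\varepsilon>0$, take $s=\varepsilon n^{1/(2p-2)}$ and $t=\varepsilon n^{1/2}$. By A3,
$$b(s,t)\le E[|X|-s]_++2sP\{|X_0|>t\}=o(s^{1-p})+o(st^{-q})=o(n^{-1/2}).$$
Let $\varepsilon=\varepsilon_n\to0$ slowly enough that $s,t\to\infty$ and $\sqrt n\,b(s,t)\to0$. Set $\beta=\min\{\varepsilon_n^{1/2},\alpha/4\}$. Since $p\ge2$, we have $R\le8\varepsilon_n\sqrt n$, and so $R\beta^{-3/2}=o(\sqrt n)$.

By (9), $\sqrt n\,EW\to-\mu$. Write $X_A=X'-\delta$ and $X_B=X$, with $X'$ an independent copy of $X$. The control term in $W$ has second moment at most $2s\,b(s,t)\to0$. By dominated convergence, $W\to X'-X$ in $L_2$. Consequently $-\Sigma/\sqrt n$ converges in distribution to $N(\mu,2\sigma^2)$, and $Q/n\to2\sigma^2$ in probability. Substituting in (1) gives the stated power. ∎
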